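\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{assh}{Hypothesis}
\newdefinition{defi}{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\calG}{\mathcal G}
\newcommand{\calK}{\mathcal K}
\newcommand{\calL}{\mathcal L}
\newcommand{\calC}{\mathcal C}
\newcommand{\norm}[1]{\left\|#1\right\|}
\def\Reals{\mathbb{R}}
\def\Nats{\mathbb{N}}
\def\Ints{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}

\begin{document}

\begin{frontmatter}
\title{On Population Size and Stationary Regime in Smooth Mean Field Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider $N$ objects in mean field interaction, with a finite state set $S$
and with rates bounded away from zero on a strongly connected graph. We ask
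whether one more object, or a minute change of the rates, can alter the
stationary regime. Both can, even for $C^\infty$ rates that do not depend on
$N$. For every set of integers decidable in linear space, such as the even
numbers or the primes, there is such a model whose invariant probability
tends to one Dirac mass along the set and to another along its complement.
For $|S|\geq 11$ and $1<\alpha<|S|/2-3$, there is such a model in which
multiplying one rate by $1+N^{-\alpha}$ or by $1-N^{-\alpha}$ gives two
different Dirac limits. Conversely, for Lipschitz rates, a relative change
of $o(N^{-|S|/2})$ never affects the limit points. The rates in our examples
are not polynomial.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Our starting point is a theorem of \citet{BLB11}: if processes $Y^N$
converge at each fixed time to a deterministic process, then the limit
points of their invariant probabilities $\Pi^N$ are invariant for that
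process. When there are several candidates, the choice between them depends
on details that the deterministic limit does not retain. We ask how small
these details can be. In particular, can the stationary regime of a large
population be changed by adding one object?

We take objects with a finite state set $S$, whose jump rates are smooth
positive functions of the occupancy measure. Each object then forgets its
state in a time of order one. The occupancy measure fluctuates by
$N^{-1/2}$ per unit time, while one object weighs $N^{-1}$. One might expect
that $\Pi^{N+1}-\Pi^N\to0$ weakly, which would make the set of limit points
connected. Theorem~\ref{thm-count} shows that this is false. In one fixed
model, $\Pi^N$ can concentrate on one equilibrium for even $N$ and on
another for odd $N$. Parity can be replaced by any property of $N$ decidable
in linear space, for example primality.

The same construction shows that a smooth model with $|S|\geq11$ can react
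to a change of one rate by a factor $1\pm N^{-\alpha}$, for any given
$1<\alpha<|S|/2-3$ (Theorem~\ref{thm-detect}). Hence no fixed number of
terms in an expansion of the rates in powers of $1/N$ determines the
stationary limit of all smooth models. For a given $S$, however, finitely
many terms suffice. If the rates are Lipschitz, a relative perturbation
$\eps\leq1/N$ changes $\log\Pi^N$ by $O(\eps N^{|S|/2})$ at every point,
whatever the limiting dynamics (Theorem~\ref{thm-bound}). The critical
exponent for smooth models is thus $|S|/2$, up to an additive error of at
most $3$. We do not determine it exactly, and we do not know whether
Theorems~\ref{thm-count} and~\ref{thm-detect} hold with polynomial rates.

Earlier results locate the limit points through attractors or large
deviations \citep{FW,benaim98,BS12}. They do not resolve the weights of
equally stable attractors. Failure of convergence along widely separated
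scales is known for Gibbs measures at low temperature \citep{ER07}.
Population protocols can compute parity \citep{AADFP}, but they rely on a
prescribed initial condition and on objects that keep their states exactly.
In the large population limit they can simulate polynomial differential
equations \citep{HH22}, where $N$ no longer appears. As for perturbations,
the entrywise bound of \citet{OC93} gives $O(\eps N^{|S|-1})$ in our
setting; see also \citet{OH23}. The finer bounds of \citet{TVW15} require
hitting probabilities of the chain at hand.

Our examples run a program, and several of their parts are classical.
Stacks are coded by real numbers as in \citet{Moore90} and \citet{SS95}, and
updated in phases as in \citet{Bran95}. \citet{BRS17} encode space bounded
computations in the invariant measure of a noisy system designed for a given
noise level. Here a single model serves for all $N$. It has no input, and
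must measure its own noise accurately enough to recover the integer $N$. For
this we use the charge balancing principle of delta-sigma modulation
\citep{IYM62}. Waiting until a decision has settled is the usual remedy for
the arbiter problem \citep{Lam12}, and testing a bias with a bounded counter
goes back to \citet{HC70}. The upper bound combines the splitting of
\citet{Num78} with the Markov chain tree theorem.

\section{Assumptions and Notation}

\subsection{A Collection of Mean Field Models}

Let $S=\{0,\dots,d\}$ and let $E$ be the set of probabilities on $S$. We
identify $x\in E$ with $(x_1,\dots,x_d)\in\Reals^d$ and set
$E^N=E\cap N^{-1}\Ints^d$. Let $e_1,\dots,e_d$ be the canonical basis and
$e_0=0$.

A \emph{model} consists of a strongly connected directed graph $\calG$ on
$S$, without loops, and of rates $q_{ij}:E\to(0,\infty)$ for
$(i,j)\in\calG$. When the occupancy measure is $x$, each object in state $i$
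moves to $j$ at rate $q_{ij}(x)$. The occupancy measure $Y^N$ therefore
jumps from $x$ to $x+(e_j-e_i)/N$ at rate $Nx_iq_{ij}(x)$. It is irreducible
on $E^N$, and we call $\Pi^N$ its invariant probability.

\subsection{Regularity Hypotheses}

\begin{assh}\label{ass-lip}
For some $L\geq1$, the rates are $L$-Lipschitz and take their values in
$[1/L,L]$.
\end{assh}

\begin{assh}\label{ass-smooth}
The rates are positive and $C^\infty$ on all of $E$, and do not depend on
$N$.
\end{assh}

Hypothesis~\ref{ass-smooth} implies Hypothesis~\ref{ass-lip}. The letters
$c,C$ denote positive constants that do not depend on $N$ and may change
from line to line. \emph{With high probability} means with probability
tending to $1$ as $N\to\infty$, uniformly in the initial points under
consideration.

\subsection{The Deterministic Process}

Under Hypothesis~\ref{ass-lip}, let $\varphi$ be the semi-flow of
$\dot x=\sum_{(i,j)\in\calG}x_iq_{ij}(x)(e_j-e_i)$. On bounded time
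intervals, uniformly in $x\in E^N$,
\begin{equation}\label{eq-lln}
\E_x|Y^N(t)-\varphi_t(x)|^2\leq C/N
\end{equation}
\citep{Kurtz70}. This remains true if the rates are changed by $O(1/N)$.
Every point of $E$ is a limit of points of $E^N$, so Theorem~1 of
\citet{BLB11} applies in both cases: every weak limit point of $\Pi^N$ is
invariant under $\varphi$.

\subsection{Examples}

Pairwise interactions together with spontaneous transitions along $\calG$
give positive affine rates, which satisfy Hypothesis~\ref{ass-smooth}.
Models whose rates vanish when some state is unoccupied are excluded. Our
constructions use the \emph{star graph}, with edges $(0,j)$ and $(j,0)$ for
$1\leq j\leq d$.

A set $A\subset\Nats$ is \emph{decidable in linear space} if a deterministic
Turing machine, given the digits of $N$, decides whether $N\in A$ using
$O(\log N)$ tape cells. The even numbers, the squares and the primes are
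examples.

\section{Sensitivity of Invariant Probabilities}

\subsection{Main Theorems}

\begin{thm}\label{thm-count}
Let $A\subset\Nats$ be decidable in linear space. There are a finite set
$S$, a model on the star graph satisfying Hypothesis~\ref{ass-smooth}, and
two distinct points $y^+,y^-\in E$ such that, weakly,
\[
\Pi^N\to\delta_{y^+}\quad(N\to\infty,\ N\in A),\qquad
\Pi^N\to\delta_{y^-}\quad(N\to\infty,\ N\notin A).
\]
\end{thm}

When $A$ is the set of even numbers, $\Pi^N$ has exactly two limit points.

\begin{thm}\label{thm-detect}
Let $|S|\geq11$ and $1<\alpha<|S|/2-3$. There are a model on the star graph
satisfying Hypothesis~\ref{ass-smooth} and two distinct points
$y^+,y^-\in E$ with the following property. If $q_{01}$ is multiplied by
$1\pm N^{-\alpha}$, then the invariant probability converges weakly to
$\delta_{y^\pm}$.
\end{thm}

We first build a vector field that executes a program in spite of the noise.
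We then add a switch that restarts the program at rare times, so that
$\Pi^N$ displays its answer. The programs for the two theorems are given in
Section~\ref{sec-proofs}.

\subsection{Walks with a Prescribed Drift}\label{sec-walk}

Given a smooth vector field $G$ and numbers $\Lambda,h>0$, the \emph{walk
with drift $G$} jumps from $u$ to $u\pm he_j$ at rate
$h^{-1}(\Lambda\pm G_j(u)/2)$. We write $\calL$ for its generator and
$\norm{\cdot}$ for the maximum norm.

Suppose that $G$ is defined on $\Reals^d$ and that, for some $K>2$,
\begin{equation}\label{eq-conf}
G_j(u)=-\operatorname{sign}(u_j)\quad\mbox{whenever }|u_j|\geq K-1.
\end{equation}
Let $x^*$ be the barycenter of $E$, and set
\[
R=2d(d+1)K,\qquad u=R(x-x^*),\qquad h=R/N.
\]
Let $\Lambda\geq1$ bound $\norm{G}$ on the image of $E$. Choose a smooth
$\vartheta>0$ on $[0,1]$ such that $s\vartheta(s)\leq1$, with equality for
$s\geq1/(2d+2)$. The rates
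\begin{equation}\label{eq-rates}
q_{0j}(x)=\frac{\vartheta(x_0)}{R}\Big(\Lambda+\frac{G_j(u)}2\Big),\qquad
q_{j0}(x)=\frac{\vartheta(x_j)}{R}\Big(\Lambda-\frac{G_j(u)}2\Big)
\end{equation}
satisfy Hypothesis~\ref{ass-smooth}. Inside the cube $\calK=[-K,K]^d$, the
process $R(Y^N-x^*)$ is exactly the walk with drift $G$.

Every trajectory of $\varphi$ enters $[-K+1,K-1]^d$ in bounded time and
stays there. Indeed, $\dot u_j\leq-1$ when $u_j\geq K-1$. Once all
$u_j\leq K-1$, we have $x_0\vartheta(x_0)=1$, and then $\dot u_j\geq1$ when
$u_j\leq-K+1$.

All martingales $M$ in this section have jumps of size $O(h)$ and a
predictable quadratic variation that grows at rate $O(h)$. Bernstein's
inequality for martingales gives, for each $\eta_0>0$, some $c_0>0$ with
\begin{equation}\label{eq-coarse}
\P\Big(\sup_{0\leq s\leq1}|M(t+s)-M(t)|>\eta_0\Big)\leq2e^{-c_0/h}.
\end{equation}
With a union bound it also gives, for each fixed $\lambda$, with high
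probability,
\begin{equation}\label{eq-fine}
|M(t)-M(s)|\leq\sqrt{h(1+t-s)}\,\log N
\qquad(0\leq s\leq t\leq N^\lambda).
\end{equation}

\subsection{Execution of a Program}

\begin{defi}
A \emph{program} has states $0,\dots,J$, two halting states $+$ and $-$,
stacks numbered $0,\dots,m$ over the alphabet $\{1,\dots,B\}$, and one or
two real variables called \emph{meters}. It starts in state $0$ with empty
stacks and never returns to state $0$. At each step, the state and the top
letters (or the emptiness) of the stacks select an instruction, which
\begin{enumerate}
\item pushes a letter, pops the top letter or idles, on each stack;
\item adds $-1$, $0$ or $1$ to each meter;
\item gives the next state, either directly or by \emph{polling} a meter
$I$. A poll leads to state $j+s$, where $2\leq j\leq J-1$ is given and the
\emph{result} $s$ is an unspecified integer with $|s-I|\leq3/4$.
\end{enumerate}
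\end{defi}

Our programs work in rounds. Between rounds, stack $0$ is empty and the
others have a common depth $k$. A \emph{sweep} does the following for
$i=1,\dots,m$: it moves stack $i$ letter by letter onto stack $0$, idles for
one step, moves the letters back, and idles again. Letters may be rewritten
on the way. A \emph{round} polls each meter, subtracts the result from that
meter, and makes a bounded nonzero number of sweeps. It may also increase
$k$ by one. Thus a round takes $O(k+1)$ steps. It can add $\pm1$ to integers
stored in the stacks and detect overflow. It can also perform one move of a
Turing machine whose tape consists of the $mk$ letters, with the position of
the head marked.

We now define a smooth vector field $F$ for such a program.

\paragraph{Coordinates} We use a clock $(\psi,\psi')$, a state $p$, an
instruction number $\ell$, registers $r_0,\dots,r_m$ and the meters. For
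Theorem~\ref{thm-count} there are also two probes $v_1,v_2$. Each meter has
an \emph{input} $f$, which is $0$, $v_1^2$ or $\rho v_1^2v_2^2$, where
$0\leq\rho\leq1$.

Let $b=3B+1$. A word is coded by a number in $[0,1]$, through
$\langle\emptyset\rangle=0$ and $\langle aw\rangle=(3a+\langle w\rangle)/b$.
Any approximation of $\langle w\rangle$ within $1/(2b)$ determines the top
letter of $w$, or shows that $w$ is empty. To push $a$ we apply
$r\mapsto(3a+r)/b$, and to pop $a$ we apply the inverse map. To idle we
apply the identity if the stack is nonempty, and $r\mapsto r/b$ if it is
empty. Each of these is the time one map of an affine vector field.

\paragraph{Clock and gates} Take a smooth closed plane curve that contains
$[-1,12]\times\{0\}$ and has a tubular neighborhood of radius $1$. In this
neighborhood, the clock moves along the curve at unit speed and its normal
coordinate decays at rate $1$. On the rectangle $[-1,12]\times[-1,1]$ its
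field is therefore $(1,-\psi')$.

The \emph{gates} $g_1,\dots,g_5$ are smooth nonnegative functions of the
clock. They vanish outside the rectangle and depend only on $\psi$ when
$|\psi'|\leq1/2$. As functions of $\psi$, the gates $g_1,g_2,g_3$ have
integral $1$ and are supported in $(1,2)$, $(3,4)$, $(5,6)$. The gate
$g_4\leq1$ is supported in $(6.5,11)$ and equals $1$ on $[7,10]$. The gate
$g_5\leq1$ is supported in $(8,9)$ and equals $1$ on $[8.25,8.75]$.

\paragraph{Equations} Let $\chi(p)\in[0,1]$ be smooth, equal to $0$ if
$\operatorname{dist}(p,\Ints)\leq1/10$ and to $1$ if
$\operatorname{dist}(p,\Ints)\geq1/8$. We set
\begin{align*}
\dot\ell&=\kappa g_1\,(T_1(p,r)-\ell),&
\dot p&=\kappa g_3\,(T_2(\ell,I)-p)-g_4\sin2\pi p,\\
\dot r_i&=g_2\,X_i(\ell,r_i),&
\dot I&=g_2\,\sigma(\ell)+f,\qquad\dot v_i=-v_i,
\end{align*}
and, in the rectangle, we replace $\dot\psi=1$ by $\dot\psi=1-2g_5\chi(p)$.

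The smooth functions in these equations are chosen as follows. When $p$ is
within $1/4$ of a state and each $r_i$ is within $1/(2b)$ of a code, $T_1$
is the number of the selected instruction. When $\ell$ is within $1/4$ of an
instruction number, $X_i(\ell,\cdot)$ is the affine field that the
instruction requires and $\sigma(\ell)$ is its increment for the meter.
Further, $T_2$ is then the next state, or $j+I$ for a poll, or $\pm(J+5)$
for a halt. The constant $\kappa$ is so large that gates $1$ and $3$ bring
$\ell$ and $p$ within $1/20$ of their targets.

We modify the field for large $|p|$, by smooth convex interpolation. The
$p$ component is changed for $\pm p\geq J+1$, and equals
$\kappa(\max g_3)(\pm(J+5)-p)$ for $\pm p\geq J+2$. Every other component
$F_j$ is changed for $|p|\geq J+3$, and equals $-u_j$ for $|p|\geq J+4$.
This completes the definition of $F$. Put $\eta=1/(100b)$.

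In the next statement $K$ and $\Lambda$ are any sufficiently large
constants, and the walk is stopped if $\norm{u}>K$. We allow the upward rate
of the first meter to be multiplied by $1+\eps$, with $|\eps|\leq1/N$. The
extra drift $\eps(\Lambda+F_I/2)$ is then counted as part of its input.

\begin{prop}\label{prop-exec}
Fix $\lambda,\delta>0$ and start the walk with drift $F$ from
$\norm{u}\leq5\eta$. With high probability, the following holds up to time
$N^\lambda$, as long as $b^k\leq N^{1/2-\delta}$.
\begin{enumerate}
\item[(a)] Until the program halts, each turn of the clock executes one step
and lasts between $1$ and $2\log^3N$, and the meters stay in $[-1,1]$.
\item[(b)] If rounds end at times $s<t$, the results obtained from a meter
between these times have sum
\begin{equation}\label{eq-meter}
\int_s^tf\,dt'+O\big(1+\sqrt{h(t-s)}\,\log N\big).
\end{equation}
\item[(c)] If the program halts in state $\pm$, then $\pm p$ reaches $J+4$
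within a bounded time.
\end{enumerate}
\end{prop}

\begin{proof}
We assume \eqref{eq-fine} for the martingale parts of the coordinates. By
Gronwall's lemma, on each bounded time interval the walk follows a
trajectory of $F$ up to $O(h^{1/2}\log N)$. A coordinate with zero drift
moves by at most $N^{-1/2+o(1)}$ in time $N^{o(1)}$. Also
$|v_i(t)|\leq5\eta e^{-t}+O(h^{1/2}\log N)$.

Let $w_i$ be the word in stack $i$, and let
$\Delta_i=b^{|w_i|}\,|r_i-\langle w_i\rangle|$. We show by induction that,
at the start of each turn, $p$ is within $1/5$ of the current state and
$\Delta_i\leq6\eta$. If so, gate $1$ selects the correct instruction, gate
$2$ applies it up to an error $N^{-1/2+o(1)}$, and gate $3$ brings $p$ close
to its target.

\emph{Rounding.} While $\psi\in[7,10]$, the drift of $p$ is $-\sin2\pi p$.
Let $\xi$ be the signed distance from $p$ to the nearest point of
$\Ints+1/2$. Put $H=\log(\xi^2+2\Lambda h)$ and $a=\xi^2/(2\Lambda h)$. For
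$|\xi|\leq1/4$ we have $\xi\sin2\pi\xi\geq\xi^2/2$. Since
$H'''=O(h^{-3/2})$, Taylor's formula gives, for large $N$,
\[
\calL H\geq\frac{a}{1+a}+\frac{1-a}{(1+a)^2}-O(h^{1/2})\geq\frac14.
\]
By Dynkin's formula, the expected time until $|\xi|>1/4$ or the clock leaves
this zone is $O(\log N)$, from any point. By the Markov property, this time
exceeds $\log^3N$ with probability at most $e^{-c\log^2N}$. We exclude this
event in all turns.

Once $|\xi|>1/4$, the coordinate $p$ approaches an integer, and the clock
passes gate $5$ within a bounded time. It cannot pass while $\chi(p)=1$,
because its drift is then $-1$ on $[8.25,8.75]$. So the turn ends with $p$
within $1/8+o(1)$ of an integer. This integer is within $1/2+o(1)$ of the
value of $p$ after gate $3$, hence it is an allowed next state.

\emph{Stacks.} An exact push or pop leaves $\Delta_i$ unchanged, and idling
on an empty stack divides it by $b$. The noise adds at most
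$b^kN^{-1/2+o(1)}$ per turn. Each round has $O(\log N)$ steps, in one of
which stack $i$ is empty and idle. Hence
$\Delta_i\leq5\eta+N^{-\delta+o(1)}$ at all times.

\emph{Meters.} Apart from the increments, a meter moves by at most
$25\eta^2+o(1)$ between two polls. After subtraction of the result it lies
within $3/4$ of zero, up to the same error. So it stays in $[-1,1]$, and
every result is $-1$, $0$ or $1$. This proves (a).

For (b) we must show that the increments have no significant bias. Near gate
$2$, the coordinate $\psi$ jumps at the constant rates
$\Lambda_\pm/h$, where $\Lambda_\pm=\Lambda\pm1/2$. On its lattice, define
$\Theta$ and $\nabla\Theta(\psi)=\Theta(\psi+h)-\Theta(\psi)$ by $\Theta=0$
to the left of $3$ and
\[
\Lambda_+\nabla\Theta(\psi)-\Lambda_-\nabla\Theta(\psi-h)=h\,g_2(\psi).
\]
Then $\calL\Theta=g_2$ near gate $2$ and $\nabla\Theta=O(h)$. To the right
of $4$, $\nabla\Theta$ decays by the factor $\Lambda_-/\Lambda_+$ per site.
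Summing the recursion and using Poisson summation for the smooth function
$g_2$, we get
\[
\sum_\psi\nabla\Theta(\psi)=h\sum_\psi g_2(\psi)=1+O(h^n)
\quad\mbox{for every }n.
\]
In each turn, apply Dynkin's formula to $\Theta$ between the first passages
of $\psi$ above $2.5$ and above $4.5$. It shows that $\int g_2\,dt$ equals
$1+O(h^n)$ plus a martingale increment. Multiply by $\sigma(\ell)$, which is
constant during this interval, and sum over the turns. The martingale
increments add up to a martingale, for which we also assume
\eqref{eq-fine}. With $n>\lambda$ the other errors add up to $o(1)$. Now
integrate the equation for $I$ from $s$ to $t$. The meter is bounded and its
increments are the opposites of the results, so \eqref{eq-meter} follows.

Finally, suppose that the program halts. Gate $3$ carries $\pm p$ beyond
$J+5/2$, since the modification of the $p$ component only increases its
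speed. From there, the drift of $p$ points to $\pm(J+5)$ whatever the other
coordinates are. This proves (c).
\end{proof}

\subsection{From One Execution to the Stationary Regime}

We add a last coordinate $z$, the \emph{switch}, and keep the letter $u$ for
all the others. Its drift $\zeta(z)$ is smooth, positive on
$(-\infty,-4)\cup(0,4)$ and negative on $(-4,0)\cup(4,\infty)$. We require
that $|\zeta|\leq1$, with equality for $|z|\geq5$, that $|\zeta|\leq\gamma$
on $[-4,4]$, and that $\zeta(z)>|\zeta(-z)|$ for $0<z<4$. Thus $z$ has two
shallow wells, of which the one at $4$ is deeper. The constant $\gamma$ is
chosen last.

All cutoff functions below are smooth, with values in $[0,1]$. Let
$\omega_1$ equal $1$ for $\norm{u}\leq\eta/2$ and $0$ for
$\norm{u}\geq\eta$. Let $\omega_2$ equal $1$ for $\norm{u}\leq2\eta$ and $0$
for $\norm{u}\geq3\eta$. Let $\chi_1$ equal $1$ for $z\leq-3$ and $0$ for
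$z\geq-2$. Let $\chi_2$ equal $1$ for $z\leq-1$ and $0$ for $z\geq0$. Set
\[
F^z_\psi=F_\psi-\chi_2(z)\,\omega_1(u)\,(1+\psi),\qquad
F^z_j=(1-\omega_2(u))F_j-\omega_2(u)\,u_j\quad(j\neq\psi),
\]
\[
G(u,z)=\Big(-\chi_1(z)\,u+(1-\chi_1(z))\,F^z(u),\ \zeta(z)\Big).
\]
In words, $z\leq-3$ resets $u$ to $0$, $z\leq-1$ holds it there, and
$z\geq0$ releases it.

Take $K\geq7$ so large that the executions in Proposition~\ref{prop-exec} and
the halting values of $p$ lie in $\norm{u}<K-3$. Interpolate each $G_j$, for
$K-2\leq|u_j|\leq K-1$, so that \eqref{eq-conf} holds. Then
\eqref{eq-rates} defines a model. The constants $K,R,\Lambda$ can be chosen
independently of $\gamma$ and of $\rho\in[0,1]$. Let $y^\pm\in E$ be the
points where $z=4$, $p=\pm(J+5)$ and all other coordinates vanish.

\begin{prop}\label{prop-restart}
The following holds if $\gamma$ is small enough, for any sequence
$|\eps_N|\leq1/N$ of perturbations of the first meter. Suppose there are
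$\lambda$ and signs $\tau_N$ such that, with high probability, the walk with
drift $F$ started from $\norm{u}\leq5\eta$ executes the program as in
Proposition~\ref{prop-exec} and halts in state $\tau_N$ before time
$N^\lambda$. Then $\Pi^N-\delta_{y^{\tau_N}}\to0$ weakly.
\end{prop}

\begin{proof}
Consider first the walk with drift $G$ in which jumps out of $\calK$ are
suppressed, started in $[-K+1/2,K-1/2]^d$. Fix $\eta_0>0$ small in terms of
$\eta$, $K$ and $F$. Take $c_0$ from \eqref{eq-coarse}; it does not depend
on $\gamma$. Let $T=e^{c_0/(2h)}$. With high probability, the martingale
parts of the coordinates oscillate by $O(\eta_0)$ on every unit interval of
$[0,T]$. Call this event $\mathcal N$. On $\mathcal N$, by \eqref{eq-conf},
the walk stays away from the boundary of $\calK$.

\emph{The switch.} The coordinate $z$ is a birth and death chain on $O(N)$
sites. Its reversible probability $\pi$ satisfies
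\[
\frac{\pi(z+h)}{\pi(z)}=\frac{\Lambda+\zeta(z)/2}{\Lambda-\zeta(z+h)/2}.
\]
So $\pi$ concentrates at $4$, increases to the left of $-4$ and decreases to
the right of $4$. In between, $\log\pi$ oscillates by at most
$C\gamma/h+C$. The path bound for the spectral gap \citep{HS88} and
$\min\pi\geq e^{-C/h}$ show that the mixing time is at most
$N^Ce^{C\gamma/h}$. Moreover $\pi(z\leq-2)\geq N^{-C}e^{-C\gamma/h}$. For
small $\gamma$, both the mixing time and the mean hitting time of
$\{z\leq-2\}$ are therefore $o(T)$.

Fix $T_0$. We claim that, with high probability, there are times
$T_0\leq t_1\leq t_2$ such that
\begin{gather*}
z\leq-3\mbox{ on }[t_1-T_0,t_1],\qquad z\leq-1\mbox{ on }[t_1,t_2],\\
z>-2\mbox{ on }(t_2,T],\qquad z\geq1\mbox{ on }[T-2N^\lambda,T].
\end{gather*}
By mixing, we may assume that $z$ is stationary on $[T/2,T]$. Read backwards
from $T$, it is then the same Markov chain. It starts near $4$, and by
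\eqref{eq-fine} it stays above $1$ for a time $2N^\lambda$. It reaches
$\{z\leq-2\}$ within time $T/4$. From that moment it follows
$\dot z=\zeta(z)$ towards $-4$, for any given bounded time. This proves the
claim.

\emph{The other coordinates.} The rates of $z$ do not depend on $u$. Given a
path of $z$ as above, $u$ is thus a time inhomogeneous Markov chain, with
the rates prescribed by $G$. We follow it on $\mathcal N$.

If $T_0$ is large, then $\norm{u(t_1)}\leq\eta/8$. For
$\norm{u}\leq\eta/2$ and $z\leq-1$ the drift is $-u$, so
$\norm{u(t_2)}\leq\eta/4$. After $t_2$ the drift is $F^z$. In
$\norm{u}\leq2\eta$, this field contracts every coordinate except $\psi$.
The drift of $\psi$ there is a convex combination of $1$ and $-\psi$, and it
equals $1$ if $\psi\geq\eta$ or $z\geq0$. Hence $u$ can only leave in the
direction of increasing $\psi$. It reaches $\psi\geq4\eta$, with
$\norm{u}\leq5\eta$, at a stopping time no later than $T-2N^\lambda+1$.

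From then on $u$ is the walk with drift $F$, unless it returns to
$\norm{u}\leq3\eta$. A correct execution does not return, because state $0$
is never visited again. By the strong Markov property and our assumption,
$\tau_Np$ reaches $J+4$ before $T$ with high probability. On $\mathcal N$ it
then stays above $J+3$. So at time $T$ the walk lies, with high probability,
in the set $\calK^{\tau_N}$, where
\[
\calK^\pm=\{(u,z)\in\calK:\ z\geq1,\ \pm p\geq J+3\}.
\]

\emph{Conclusion.} By Section~\ref{sec-walk} and \eqref{eq-lln}, the model
started anywhere lies in $[-K+1/2,K-1/2]^d$ at some fixed time, with high
probability. During the next $T$ units of time, it coincides with the walk
above with high probability. Starting it from $\Pi^N$ gives
$\Pi^N(\calK^{\tau_N})\to1$. Along a subsequence with $\tau_N=\pm$, any
limit point of $\Pi^N$ is therefore carried by $\calK^\pm$, and it is
invariant under $\varphi$. Every trajectory issued from $\calK^\pm$
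converges to $y^\pm$, so this limit point is $\delta_{y^\pm}$.
\end{proof}

\subsection{Proofs of the Main Theorems}\label{sec-proofs}

A program does not know $N$, so it must first find out how deep its stacks
may be. Fix integers $2\leq D\leq B$ and $m'\leq m$ with $b^2<D^{m'}$. The
\emph{calibration} counts its own rounds in base $D$, using $m'k$ digits. It
starts with $k=1$. At each overflow, it increases $k$ by one and restarts
the count. It stops at the first nonzero result of the first meter. After
that, $k$ stays fixed.

\begin{lem}\label{lem-cal}
Suppose that the input of the first meter satisfies
$\int_0^{N\log N}|f|\,dt\leq\eta$ with high probability. Then, with high
probability, the calibration ends before time $N\log N$, with
$D^{m'k}=N^{1+o(1)}$. In particular $b^k\leq N^{1/2-\delta}$ for some fixed
$\delta>0$.
\end{lem}

\begin{proof}
Up to time $N\log N$ there are at most $N\log N$ rounds, so
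$D^{m'(k-1)}\leq N\log N$. As $b^2<D^{m'}$, Proposition~\ref{prop-exec}
applies during this period.

During the calibration the first meter receives no increment. It thus
differs by at most $6\eta$ from its martingale part $M$, whose quadratic
variation grows at a rate between $ch$ and $Ch$. By Doob's inequality,
$|M|<1/8$ up to time $N/\log N$ with high probability, and then all results
up to that time are zero. By optional stopping, the time needed for $|M|$ to
reach $2$ has mean $O(N)$. Since the meter stays in $[-1,1]$, the
calibration ends before that time. Hence it lasts between $N/\log N$ and
$N\log N$, with high probability. A round takes time $N^{o(1)}$, so there
are $N^{1+o(1)}$ rounds. Their number lies between $D^{m'(k-1)}$ and
$2D^{m'k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-count}]
Take $B=20$, $D=10$ and $m'=4$, so that $b^2=61^2<10^4$. A letter can hold a
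decimal digit and a mark. Use two meters, with inputs
\[
f_1=\rho\,v_1^2v_2^2,\qquad f_2=v_1^2,\qquad\rho=\frac1{\Lambda R}.
\]
This choice is not circular: the program does not involve $\rho$, and
$\Lambda,R$ do not depend on $\rho$. The bound on the probes in the proof of
Proposition~\ref{prop-exec} shows that Lemma~\ref{lem-cal} applies, so
$10^{4k}=N^{1+o(1)}$.

After the calibration, the program keeps the signed sums $n_1,n_2$ of the
results of the two meters, in $25$ stacks each. It stops counting when
$n_1=10^{20k}$. During the execution we have the exact identities
\[
\calL v_i^2=-2v_i^2+2\Lambda h,\qquad
\calL(v_1^2v_2^2)=-4v_1^2v_2^2+2\Lambda h\,(v_1^2+v_2^2).
\]
Apply Dynkin's formula and \eqref{eq-fine} to these three functions, and
then \eqref{eq-meter}. After counting for a time $t$,
\[
n_1=\frac{\Lambda h^2}{R}\,t+O\big(1+\sqrt{ht}\,\log N\big),\qquad
n_2=\Lambda h\,t+O\big(1+\sqrt{ht}\,\log N\big).
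\]
The count stops at $n_1=N^{5+o(1)}$, hence at $t=N^{7+o(1)}$. Until then
both sums are at most $N^{6+o(1)}$ in absolute value, so they fit in their
stacks. At the end both error terms are at most $N^{3+o(1)}$. Since $R/h=N$,
\[
\Big|\frac{n_2}{n_1}-N\Big|\leq N^{-1+o(1)}.
\]

The program now acts as a Turing machine. It computes the integer nearest to
$n_2/n_1$, and halts in state $+$ if this integer is in $A$ and in state $-$
otherwise. This needs at most $C\log N$ cells, where $C$ depends on $A$ but
not on $m$. As $k\sim\frac14\log_{10}N$, the $mk$ available cells suffice
for a large fixed $m$. A halting computation in this space has $N^{O(1)}$
moves, so the whole execution ends before time $N^\lambda$ for some
$\lambda$. Proposition~\ref{prop-restart} applies, with $\tau_N=+$ exactly
when $N\in A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-detect}]
Use no probes and one meter, with zero input before perturbation. Counting
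the clock, $p$, $\ell$, the $m+1$ registers, the meter and the switch, we
have $d=m+7$. So we take $m=|S|-8\geq3$, and number the coordinates so that
the meter comes first.

Choose $\theta$ with $\max(1,\alpha-1)<\theta<m/2$. Let $m'=m$ and
$B=\lceil D^\theta\rceil$, with $D\geq4$ so large that $b^2<D^m$.
Multiplying $q_{01}$ by $1\pm N^{-\alpha}$ creates an input with
$cN^{-\alpha}\leq\pm f\leq CN^{-\alpha}$. As $\alpha>1$,
Lemma~\ref{lem-cal} applies and gives
\[
N^{\theta-o(1)}\leq B^{mk}\leq N^{m/2}.
\]

After the calibration, the program regards its $mk$ letters as one counter
in base $B$, and sets every digit to $\lfloor B/2\rfloor$. The counter is
then at distance at least $B^{mk}/4$ from both ends of its range. In each
round the program adds the result of the poll to the counter. It halts in
state $+$ on overflow and in state $-$ on underflow.

By \eqref{eq-meter}, the displacement $n$ of the counter after a time $t$
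satisfies
\[
\pm n\geq cN^{-\alpha}t-C-C\sqrt{t/N}\,\log N.
\]
The right side is always at least $-CN^{\alpha-1}\log^2N$, which is
$o(B^{mk})$. So the counter does not leave its range at the wrong end. The
right side exceeds $N^{m/2}$ once $t\geq N^{\alpha+m}$. Hence, with high
probability, the program halts in state $\pm$ before time $N^{\alpha+m+1}$,
and Proposition~\ref{prop-restart} applies.
\end{proof}

\section{Robustness of Invariant Probabilities}

\subsection{A Perturbation Bound}

We now show that the exponent in Theorem~\ref{thm-detect} cannot exceed
$|S|/2$. In this section the graph $\calG$ is arbitrary, and constants
depend only on $L$ and $|S|$.

\begin{thm}\label{thm-bound}
Let $q$ satisfy Hypothesis~\ref{ass-lip}. Let $\tilde q$ be rates on the
same graph with $|\log(\tilde q_{ij}/q_{ij})|\leq\eps\leq1/N$ on $E^N$, and
let $\tilde\Pi^N$ be their invariant probability. Then
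\[
\max_{y\in E^N}\left|\log\frac{\tilde\Pi^N(y)}{\Pi^N(y)}\right|
\leq C\eps N^{|S|/2}.
\]
\end{thm}

The proof reduces the $O(N^d)$ states to $O(N^{d/2})$ cells. It rests on a
lower bound for the transition probabilities $P_t$ of $Y^N$.

\begin{lem}\label{lem-gauss}
Under Hypothesis~\ref{ass-lip}, for large $N$ and all $x,y\in E^N$,
\[
P_2(x,y)\geq cN^{-d/2}\exp\big(-CN|y-\varphi_2(x)|^2\big).
\]
\end{lem}

\begin{proof}
Prescribe to each object a path in $\calG$ with at most $d$ edges. The
probability that all objects follow exactly these paths during $[0,1]$ is at
least $\delta^N$, where $\delta=L^{-d}e^{-dL}/d!$. Hence all entries of
$P_1$ are at least $\delta^N$. The same argument for one object with rates
$q(\varphi_t(x))$ shows that $\varphi_t(x)$ gives mass at least $\delta$ to
every state, for $t\geq1$.

By \eqref{eq-lln}, $|Y^N(1)-\varphi_1(x)|\leq CN^{-1/2}$ with probability at
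least $1/2$. As $\varphi_1$ is Lipschitz, it suffices to prove, for $x'$ in
this ball, that
\begin{equation}\label{eq-one}
P_1(x',y)\geq cN^{-d/2}e^{-CNr^2},\qquad r=|y-\varphi_1(x')|.
\end{equation}
In view of the bound $\delta^N$, we may assume that $r$ is below a small
constant. The path $\gamma_t=\varphi_t(x')+t(y-\varphi_1(x'))$, $t\leq1$,
then stays at distance at least $c$ from the boundary of $E$.

For an edge $a=(i,j)$ put $v_a=e_j-e_i$. Let $\beta_a:\Reals^d\to[c,C]$ be
$C$-Lipschitz and equal to $\xi\mapsto\xi_iq_{ij}(\xi)$ in a tube of fixed
radius around $\gamma$, which contains the path $\varphi_t(x')$. Each
$\pm e_j$ is a sum of vectors $v_a$. So there are $s_a\in[0,Cr]$ with
$\sum_as_av_a=y-\varphi_1(x')$. Put $b_a(t)=\beta_a(\varphi_t(x'))+s_a$ and
$B_a=\int_0^1b_a\,dt$. Then $\dot\gamma=\sum_ab_av_a$.

Consider the integer vectors $(n_a)$ with $\sum_an_av_a=N(y-x')$. They form a
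coset of a lattice of rank $|\calG|-d$, whose affine span contains $(NB_a)$.
At least $cN^{(|\calG|-d)/2}$ of them satisfy $|n_a-NB_a|\leq\sqrt N$ for all
$a$. Fix one of these.

Let $Z$ start at $x'$ and make $n_a$ jumps $v_a/N$ for each $a$, at
independent times $t_{a,k}$ with density $b_a/B_a$. Let $\Omega$ be the
event that $Z$ stays in the tube. Then $\E|Z(t)-\gamma_t|^2\leq C/N$, and
$\P(\Omega^c)\leq Ce^{-cN}$ by Hoeffding's inequality on a fixed time grid.
Writing out the density of the jump times shows that $Y^N$ makes exactly
these numbers of jumps with probability at least
\begin{equation}\label{eq-pois}
\E\big[e^\Xi1_\Omega\big]\prod_ae^{-NB_a}\frac{(NB_a)^{n_a}}{n_a!},
\end{equation}
where
\[
\Xi=\sum_{a,k}\log\frac{\beta_a(Z(t_{a,k}-))}{b_a(t_{a,k})}
-N\sum_a\int_0^1\big(\beta_a(Z(t))-b_a(t)\big)\,dt.
\]
Deleting one jump moves $Z$ by $O(1/N)$. Also $n_a/B_a=N+O(\sqrt N)$ and
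$\E(\beta_a(Z(t))-b_a(t))^2\leq C(r^2+1/N)$. Therefore
\[
\E\,\Xi=N\sum_a\int_0^1\E\Big[b_a\log\frac{\beta_a(Z)}{b_a}
-\beta_a(Z)+b_a\Big]dt+O(1+r\sqrt N)\geq-C(1+Nr^2).
\]
Since $|\Xi|\leq CN$, the same bound holds given $\Omega$. By Jensen's
inequality and Stirling's formula, \eqref{eq-pois} is at least
$cN^{-|\calG|/2}e^{-CNr^2}$. Summing over $(n_a)$ gives \eqref{eq-one}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-bound}]
We use the tree theorem \citep[Ch.~6, Lemma~3.1]{FW}: the invariant
probability of a state of a finite irreducible chain is proportional to the
sum, over the spanning trees directed towards that state, of the products of
the transition probabilities (or rates). For $d=1$ there is one tree per
root, with $N$ edges, and the result follows. It follows in the same way for
bounded $N$. So let $d\geq2$, $\eps>0$ and $N$ be large.

Write $P=P_2$, and use tildes for the perturbed chain. As $\eps\leq1/N$, the
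rates $\tilde q$ are $C$-Lipschitz on $E^N$. They extend to rates on $E$
that satisfy Hypothesis~\ref{ass-lip} with a constant $C$ and are within
$C/N$ of $q$. So Lemma~\ref{lem-gauss} also holds for $\tilde P$, with the
same $\varphi_2$. All estimates below remain valid when the two chains are
exchanged.

\emph{Step 1: cells.} Let $\calC$ be a maximal $N^{-1/2}$-separated subset
of $E^N$, and let $(V_a)_{a\in\calC}$ be a Voronoi partition of $E^N$. There
are $n\leq CN^{d/2}$ cells. Each has diameter at most $2N^{-1/2}$ and at
least $cN^{d/2}$ points. Let $\phi(a)\in\calC$ be closest to $\varphi_2(a)$,
and let $\nu_a$ be uniform on $V_{\phi(a)}$.

By Lemma~\ref{lem-gauss} there is a constant $\theta\in(0,1/2]$ such that
$P(x,\cdot)$ and $\tilde P(x,\cdot)$ are at least $2\theta\nu_a$ for
$x\in V_a$. Define a stochastic matrix $Q$ and probabilities $\mu_a$ by
\[
P(x,\cdot)=\theta\nu_a+(1-\theta)Q(x,\cdot)\quad(x\in V_a),\qquad
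\mu_a=\theta\sum_{k\geq0}(1-\theta)^k\nu_aQ^k.
\]
The equation $\Pi^NP=\Pi^N$ gives $\Pi^N=\sum_a\Pi^N(V_a)\mu_a$. So
$(\Pi^N(V_a))_a$ is invariant for the matrix $(\mu_a(V_{a'}))$, and
\begin{equation}\label{eq-tree}
\Pi^N(y)=\frac{\sum_aZ(a)\mu_a(y)}{\sum_aZ(a)},
\end{equation}
where $Z(a)$ is the tree sum of this matrix. Note that $Z(a)$ is a
probability. Draw independent points with laws $\mu_{a'}$, $a'\neq a$, and
send an arrow from $a'$ to the cell of its point. Then $Z(a)$ is the
probability that the arrows form a tree with root $a$.

Put $g=\phi\circ\phi$. As $(1-\theta)Q\geq P/2$, we have
$\mu_a\geq\frac\theta2\nu_aP$. By Lemma~\ref{lem-gauss},
\begin{equation}\label{eq-mu}
\mu_a(y)\geq e^{-CN},\qquad\mu_a(V_{a'})\geq c\,e^{-CN|a'-g(a)|^2}.
\end{equation}

\emph{Step 2: a cheap tree.} We show that $Z(a)\geq\exp(-CN^{d/2})$. Draw
the arrows $a'\to g(a')$ for $a'\neq a$. Let $W$ consist of $a$ and of one
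vertex from each cycle of this graph. There is a $1/d$-H\"older map from
$[0,1]$ onto $[0,1]^d$ \citep{Milne80}. List $W$ as $w_1,w_2,\dots$ in the
order of chosen preimages $t_1<t_2<\cdots$. By H\"older's inequality,
\[
\sum_i|w_{i+1}-w_i|^2\leq C\sum_i(t_{i+1}-t_i)^{2/d}\leq Cn^{1-2/d}.
\]
In each cycle, take the arrow that enters $w_i$ and redirect it to the
neighbor of $w_i$ in the list, on the side of $a$. This gives a tree with
root $a$. By \eqref{eq-mu} its weight is at least
$c^n\exp(-CNn^{1-2/d})\geq\exp(-CN^{d/2})$.

\emph{Step 3: a moment bound.} Let $\varrho=\tilde P(x,\cdot)/P(x,\cdot)$.
For $1\leq s\leq1/\eps$ we have
\begin{equation}\label{eq-gir}
\sum_yP(x,y)\varrho(y)^s\leq\exp(CNs^2\eps^2).
\end{equation}
Indeed, let $\xi=\log(\tilde q/q)$. The $s$-th power of the likelihood ratio
of the paths on $[0,2]$ is a mean one exponential martingale, multiplied by
\[
\exp\Big(N\int_0^2\sum_{(i,j)\in\calG}Y^N_iq_{ij}
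\big(e^{s\xi_{ij}}-1-s(e^{\xi_{ij}}-1)\big)\,dt\Big).
\]
The last bracket is at most $s^2\eps^2$, and Jensen's inequality gives
\eqref{eq-gir}.

Now fix $s=\kappa/(\eps\sqrt N)$, with a small constant $\kappa\leq1/4$.
Then $s>1$ for large $N$. Put
$H(\tilde\mu,\mu)=\sum_y\tilde\mu(y)^s\mu(y)^{1-s}$. We have $Q\leq2P$ and
$\tilde Q/Q\leq1+2(\varrho-1)^+\leq\max(1,\varrho^2)$. Using the
Cauchy--Schwarz inequality and $\sum P\varrho^{2s}\geq1$, we obtain
\[
H\big(\tilde Q(x,\cdot),Q(x,\cdot)\big)
\leq1+2\sum P(\varrho^{2s}-1)^+
\leq1+2\Big(\sum P\varrho^{4s}-1\Big)^{1/2}.
\]
By \eqref{eq-gir} this is at most $1+\theta/2$ if $\kappa$ is small. The
function $H$ is jointly convex and does not increase when we pass to
marginals. Hence
\[
H(\tilde\mu_a,\mu_a)\leq\theta\sum_{k\geq0}(1-\theta)^k(1+\theta/2)^k\leq2.
\]

\emph{Step 4: conclusion.} Apply H\"older's inequality to $\mu_a$, and to
the product measure of Step~1. It gives
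\[
\tilde\mu_a(y)\leq2^{1/s}\mu_a(y)^{1-1/s},\qquad
\tilde Z(a)\leq2^{n/s}Z(a)^{1-1/s}.
\]
By \eqref{eq-mu}, Step~2 and $N\leq N^{d/2}$, both
$\tilde\mu_a(y)/\mu_a(y)$ and $\tilde Z(a)/Z(a)$ are at most
$\exp(CN^{d/2}/s)$. By symmetry, so are their inverses. Since
$N^{d/2}/s=\eps N^{|S|/2}/\kappa$, the result follows from \eqref{eq-tree}.
\end{proof}

\subsection{Consequence for Limit Points}

The constant in Theorem~\ref{thm-bound} depends only on $L$ and $|S|$, so
the reference rates may vary with $N$. This gives at once:

\begin{coro}
Let $q^N$ satisfy Hypothesis~\ref{ass-lip} with the same $S$, $\calG$ and
$L$ for all $N$, and let $|\log(\tilde q^N_{ij}/q^N_{ij})|\leq\eps_N$ on
$E^N$.
\begin{enumerate}
\item If $\eps_N=o(N^{-|S|/2})$, then $\tilde\Pi^N-\Pi^N\to0$ in total
variation, and the two sequences have the same limit points.
\item If $\eps_N=O(N^{-|S|/2})$ and $|S|\geq3$, then their limits along any
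common convergent subsequence are equivalent, with bounded densities.
\end{enumerate}
\end{coro}

By Theorem~\ref{thm-detect}, when $|S|\geq11$ both statements become false
if $|S|/2$ is replaced by any exponent smaller than $|S|/2-3$, even when
$q^N$ is a fixed smooth model.

\end{document}
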